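# Bounds on the Number of Lex-Leader Predicates for Term Equivalent Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kopp, Singla and Kautz break the symmetries of a class of $n$ interchangeable constants with $n-1$ lex-leader symmetry-breaking predicates (SBPs). We ask how far this number can be reduced, measuring pruning over all truth assignments. Under their ordering of the atoms, complete breaking for one unary predicate takes exactly $\lceil\log_2 n\rceil$ SBPs. For $m$ unary predicates, the optimum lies between two group testing numbers: it is $o(n)$ when $4^m=o(n)$, and exactly $n-1$ when $4^m\ge 8n$. For $2\le t\le n$, the best $t$ SBPs leave a fraction $(\Theta(1)/t)^n$ of the assignments. This holds for $m\ge\log_2 t$ unary predicates, and for every fixed vocabulary over the class with a predicate of higher arity. For unary predicates, reordering the atoms helps very little: under every order, any $t$ SBPs leave a fraction at least $(O(t\log nm))^{-n}$.

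## 1 Introduction

Constants of a relational theory are *term equivalent* when every permutation of them preserves the evidence. Kopp, Singla and Kautz [1] use such classes to speed up MAP inference. For a class of $n$ constants, their composite predicate CSBP contains one lex-leader SBP for each of the $n-1$ swaps of adjacent constants. They prove that this linear number of SBPs removes exponentially many assignments [1, Theorem 5.2].

Any of the $n!$ permutations of the class could be used in place of a swap. We ask whether fewer SBPs, better chosen, can do the same work. A single nontrivial SBP already removes at least a quarter of all assignments, so we measure the fraction that remains.

We first study complete breaking for $m$ unary predicates, under the atom order of [1]. When $m=1$, we show that $\lceil\log_2 n\rceil$ SBPs are necessary and sufficient, which is exponentially fewer than CSBP uses. As $m$ grows, the optimum is governed by cover-free families, the designs of nonadaptive group testing. The saving disappears at about $\frac12\log_2 n$ predicates, after which CSBP is exactly optimal.

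We then fix a budget of $2\le t\le n$ SBPs. Suppose there are at least $\log_2t$ unary predicates, or a fixed vocabulary with a predicate of higher arity. Under the same order, we show that the least fraction that can remain is $(\Theta(1)/t)^n$. Thus for $0<\alpha\le1$, a budget of $n^\alpha$ SBPs can shrink the search space by a factor $(n!)^{\alpha+o(1)}$ and no more. For unary predicates we prove nearly the same lower bound under every order of the atoms.

All results concern the permutations of a single class. They count SBPs rather than clauses, and we make no claim about solver running times. Full proofs are in the supplementary material.

## 2 Background

**Lex-Leader Predicates** We identify the class with $[n]=\{1,\dots,n\}$, where $n\ge2$. Logarithms have base 2. A permutation $\pi$ of $[n]$ acts on ground atoms through their arguments. It acts on a truth assignment $x$ by $x^\pi(a)=x(\pi a)$. Given an order on the atoms, $SBP(\pi)$ states that $x\le x^\pi$ lexicographically [2].

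We say that $\pi$ is *decided* at the first atom $a$ with $x(a)\ne x(\pi a)$. It *accepts* there if $x(a)=0$ and *rejects* if $x(a)=1$. A set $\Pi$ of permutations *admits* $x$ if none of its members rejects $x$. The least member of each orbit is always admitted, so these SBPs preserve the maximum weight of a model. The set $\Pi$ is *complete* if it admits nothing else.

Let $\phi(\Pi)$ be the fraction of all assignments that $\Pi$ admits, and let
$$\phi_t=\min_{|\Pi|\le t}\phi(\Pi).$$
Since orbits have at most $n!$ members, $\phi_t\ge 1/n!$.

**Vocabularies and Orders** We assume that each predicate is either fully observed or unobserved. Observed atoms never decide a symmetry of the evidence, so we omit them. We consider two kinds of vocabulary.

- A *unary vocabulary* has $m$ unary predicates over the class. An assignment is an $n\times m$ Boolean matrix, with a row for each constant and a column for each predicate. This is the row interchangeability of constraint programming.
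- A *higher-arity vocabulary* is a fixed finite list of predicates whose arguments all range over the class, at least one of which has arity two or more.

The *standard order*, used in [1], lists the atoms by predicate and then lexicographically by arguments. A matrix is therefore read column by column.

For $p\in[n-1]$, *gap* $p$ lies between the constants $p$ and $p+1$. A permutation $\pi$ *crosses* gap $p$ if $\pi([p])\ne[p]$. A matrix is *sorted* if its rows are lexicographically nondecreasing. The following facts are well known.

**Lemma 2.1.** Use the standard order on a unary vocabulary. If $x$ is sorted, then $x\le x^\pi$ for every $\pi$, with equality exactly when $\pi$ crosses no gap between unequal rows. CSBP admits exactly the sorted matrices, and is complete.

**Cover-Free Families** Sets $F_1,\dots,F_N\subseteq[t]$ are *$r$-cover-free* if no $F_p$ is contained in a union of at most $r$ sets $F_a$ with $a\ne p$ [17]. Let $\mathrm{cf}(N,r)$ be the least $t$ for which such sets exist. For $N\ge2$ and $r\ge1$, it is known [18, 19] that
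$$\min\Big\{N,\binom{r+2}{2}\Big\}\le \mathrm{cf}(N,r)=O(r^2\log N). \tag{1}$$
The lower bound is due to Bassalygo.

## 3 Related Work

Lex-leader SBPs were introduced by Crawford et al. [2], and Shatter [3] posts them for a set of generators. Ordering consecutive rows is the usual complete method for interchangeable rows [4, 5], and CSBP is its relational form. Grayland et al. [6] derive minimal sets of ordering constraints for several families of groups. There, minimal means free of redundant parts, which differs from having the fewest members. We know of no earlier complete set of $o(n)$ lex-leader SBPs for $n$ interchangeable Boolean variables.

The choice of permutations is known to affect pruning [7, 8]. For graphs, Itzhakov and Codish [9] compute small complete sets, and Codish and Janota [10] compute minimum ones, for up to ten vertices. Codish, Janota and Stuckey [11] measure size against pruning for up to 25 vertices. These results are computational. We prove a tradeoff for all $n$, for unrestricted relations rather than simple graphs.

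Earlier limits have a different form. Luks and Roy [12] give groups whose complete lex-leader formulas, in their natural form, are exponentially large. Katsirelos et al. [13] and Huang and Lee [14] bound the number of survivors in one orbit for particular row and column schemes. Anders et al. [15] show that efficient complete breaking of row and column symmetry would put graph isomorphism in coNP. Scheder and Tantow [16] show that finding an admitted member of a given orbit is PLS-complete for general permutations. Our lower bounds on $\phi_t$ are unconditional and cover every choice of $t$ permutations, complete or not.

Some of our tools are borrowed. The counting in Theorem 4.1 parallels the computation of the chromatic number of shift graphs [20]. The polynomial construction in Corollary 4.1 is due to Kautz and Singleton [17]. Lemma 5.3 is a random coding argument.

## 4 Complete Symmetry Breaking

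This section concerns unary vocabularies under the standard order. Let $\kappa(n,m)$ be the least size of a complete set of permutations. Lemma 2.1 gives $\kappa(n,m)\le n-1$. To improve on this, we let one permutation check many gaps.

**Definition 4.1.** Let $D$ be a set of gaps. The *blocks* of $D$ are the intervals obtained by cutting $[n]$ at every gap outside $D$. The *rotation* $\rho_D$ maps $u$ to $u+1$ for $u\in D$, and maps the last constant of each block to the first.

A rotation stops checking as soon as it accepts. The next lemma shows that only a few gaps can make it stop too early.

**Lemma 4.1.** For every unsorted $n\times m$ matrix $x$, there are a gap $p$ and a set $A$ of at most $2^m-1$ other gaps such that $\rho_D$ rejects $x$ whenever $p\in D$ and $D\cap A=\emptyset$. If $m=1$, then $A\subseteq[p-1]$.

### 4.1 One Predicate

**Theorem 4.1.** $\kappa(n,1)=\lceil\log n\rceil$.

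The construction has one rotation for each binary digit, which checks the gaps having a 1 in that digit. For example, when $n=8$ the seven swaps of CSBP can be replaced by
$$(1\,2)(3\,4)(5\,6)(7\,8),\qquad (2\,3\,4)(6\,7\,8),\qquad (4\,5\,6\,7\,8).$$

### 4.2 Several Predicates

With more predicates, the early columns can decide every permutation that crosses one of a chosen set of gaps. A complete set must still check each remaining gap. This is the cover-free property.

**Theorem 4.2.** For $m\ge2$,
$$\mathrm{cf}(n-1,\,2^{m-1}-1)\;\le\;\kappa(n,m)\;\le\;\mathrm{cf}(n-1,\,2^{m}-1).$$

**Corollary 4.1.** For $m\ge2$, we have $\min\{n-1,4^m/8\}\le\kappa(n,m)=O(4^m\log n)$. If $4^m\ge8n$, then $\kappa(n,m)=n-1$. If $4^m=o(n)$, then $\kappa(n,m)=o(n)$.

## 5 Symmetry Breaking with a Budget

We now bound the pruning that $t$ SBPs can achieve.

### 5.1 The Standard Order

Swaps make poor use of a small budget. Any $t$ of them generate a group of order at most $(t+1)!$, so they leave a fraction at least $1/(t+1)!$ however large $n$ is. We instead divide the class into $B$ segments and rotate each segment in both directions. The first $j$ columns can then be nonconstant on fewer than $2^j$ segments.

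**Lemma 5.1.** Let $B=2^k\le n-1$. There is a set of at most $2B$ permutations that, under the standard order, admits at most $2^{2n+5B}$ of the $n\times k$ matrices.

This construction is optimal up to a constant factor in the number of SBPs.

**Theorem 5.1.** Let $n\ge3$ and $2\le t\le n$, and use the standard order.

(a) For a unary vocabulary with $m\ge\log t$,
$$(2t)^{-n}\le\phi_t\le(2^7/t)^n.$$

(b) For a higher-arity vocabulary in which $h$ unary predicates precede the first predicate of higher arity,
$$(2^{h+3}t)^{-n}\le\phi_t\le(2^8/t)^n.$$

Since $(n/e)^n\le n!\le n^n$, we obtain the following.

**Corollary 5.1.** Use the standard order on a fixed higher-arity vocabulary, or on a unary vocabulary with $m\ge\log n$. For fixed $0<\alpha\le1$ and $t=\lfloor n^\alpha\rfloor$, we have $\phi_t=(n!)^{-\alpha+o(1)}$. Moreover, $\Theta(n)$ SBPs are necessary and sufficient to leave a fraction at most $2^{O(n)}/n!$.

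### 5.2 Arbitrary Orders

The lower bounds above use the first few predicates or argument tuples to decide every SBP. Another order could interleave the atoms so as to prevent this, and the order could be designed together with $\Pi$. For unary vocabularies, this freedom is worth at most a logarithmic factor in $t$.

**Theorem 5.2.** Consider $m$ unary predicates, with their $nm$ atoms in any order. For every $t\ge1$,
$$\phi_t\ge\big(128\,t\,\lceil\log(nm+1)\rceil\big)^{-n}.$$

In particular, if $m$ is polynomial in $n$, then every order needs $\Omega(n/\log n)$ SBPs to leave a fraction at most $2^{O(n)}/n!$.

The proof finds a small partial assignment all of whose completions are admitted. It starts from the equalities that the SBPs see before they are decided.

**Definition 5.1.** Let $\tau$ assign to each $\pi\in\Pi$ an atom $\tau_\pi$, or the symbol $\infty$, which follows all atoms. The *tie graph* $\Gamma_\tau$ has the atoms as vertices, and joins $a$ to $\pi a$ whenever $a<\tau_\pi$. The tie graph *of an assignment* $y$ is obtained by letting $\tau_\pi$ be the atom at which $\pi$ is decided on $y$, or $\infty$ if there is none.

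An assignment is constant on each component of its own tie graph. The next lemma shows that small components cost little, however many there are. It holds for arbitrary permutations of any ordered set of atoms.

**Lemma 5.2.** Let $|\Pi|\le t$ and $s\ge1$, and suppose that $\Pi$ admits $y$. Let $W$ be the number of atoms that lie in components of size greater than $s$ in the tie graph of $y$. Then $\phi(\Pi)\ge2^{-W-3ts}$.

It remains to find an admitted $y$ for which $W$ is small. The large components and their values have a short description, so there are few possibilities for them. We show that a whole orbit can avoid all the bad ones.

**Lemma 5.3.** Let $1\le q\le n$ be an integer. Consider fewer than $2^q$ partial assignments to an $n\times m$ matrix, each fixing at least $n\log(4q)$ atoms. There is a matrix none of whose row permutations extends any of them.

## 6 Conclusion and Future Work

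Under the standard order, the $n-1$ SBPs of [1] can be replaced by $O(\log n)$ when the number of unary predicates is fixed. With $\frac12\log n+\frac32$ or more unary predicates, no smaller set is complete. For fixed higher-arity vocabularies under that order, a linear number is needed even to come within a factor $2^{O(n)}$ of $1/n!$.

We have not shown that Theorem 5.2 extends to higher arity. Lemma 5.2 applies there unchanged, but Lemma 5.3 relies on the matrix form. It also remains open whether the logarithm in Theorem 5.2 is needed, and what the tradeoff is when several classes are permuted at once.

# Supplementary Material

## 2 Background

**Proof of Lemma 2.1.** Let $x$ be sorted, and suppose that $x$ and $x^\pi$ first differ in column $c$. Then $\pi$ permutes each maximal interval of rows that agree on the columns before $c$. Column $c$ is nondecreasing on each such interval, and a nondecreasing string is the least of its rearrangements. Hence $x<x^\pi$.

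Equality holds exactly when $\pi$ permutes each maximal interval of equal rows, which is the stated condition. Finally, the swap of $p$ and $p+1$ admits a matrix exactly when row $p$ is at most row $p+1$. Each orbit contains one sorted matrix. ∎

## 4 Complete Symmetry Breaking

**Proof of Lemma 4.1.** Call the first $c$ entries of a row its $c$-prefix. Let $c$ be least such that the $c$-prefixes are not sorted, and let $p$ be the first gap at which they decrease. Rows $p$ and $p+1$ then have equal $(c-1)$-prefixes, with $x(p,c)=1$ and $x(p+1,c)=0$.

Let $A$ contain the gaps at which the $(c-1)$-prefix changes, and the gaps before $p$ at which the $c$-prefix changes. Gaps of the first kind cut $[n]$ into at most $2^{c-1}$ intervals. Inside each interval, column $c$ changes at most once before $p$. So $|A|\le(2^{c-1}-1)+2^{c-1}\le2^m-1$, and $p\notin A$. If $m=1$, there are no gaps of the first kind.

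Suppose that $p\in D$ and $D\cap A=\emptyset$. Each of the first $c-1$ columns is constant on every block of $D$. Column $c$ is constant on every block before the one containing $p$, and on that block up to row $p$. Thus $\rho_D$ is decided at $(p,c)$, where it rejects. ∎

### 4.1 One Predicate

**Proof of Theorem 4.1.** For $0\le j<\lceil\log n\rceil$, let $D_j$ be the set of gaps whose $j$th binary digit is 1. Given an unsorted $x$, take $p$ and $A$ from Lemma 4.1. Let $a$ be the member of $A$, or $0$ if $A$ is empty. Since $a<p$, some digit $j$ is 1 in $p$ and 0 in $a$. Then $\rho_{D_j}$ rejects $x$, so these rotations form a complete set.

Conversely, let $\Pi$ be complete. For $0\le p\le n-1$, define
$$T_p=\{\pi\in\Pi:\pi^{-1}(p+1)\le p\}.$$
We show that these $n$ sets are distinct, which gives $n\le2^{|\Pi|}$.

Let $a<p$, and let $x$ be zero exactly on $X=[a]\cup\{p+1\}$. It is unsorted, so $x^\pi<x$ for some $\pi\in\Pi$. The zero set of $x^\pi$ is $\pi^{-1}(X)$, which has $a+1$ members. Since $x^\pi<x$, this set equals $[a]\cup\{p'\}$ for some $p'$ with $a<p'\le p$. Hence $\pi\in T_p$. On the other hand, $\pi([a])\subseteq X$ and $a+1\notin X$, so $\pi\notin T_a$. ∎

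### 4.2 Several Predicates

**Proof of Theorem 4.2.** Let $F_1,\dots,F_{n-1}\subseteq[t]$ be $(2^m-1)$-cover-free, and put $D_j=\{p:j\in F_p\}$. For any $p$ and $A$ as in Lemma 4.1, some $j\in F_p$ lies in no $F_a$ with $a\in A$. So $\{\rho_{D_1},\dots,\rho_{D_t}\}$ is complete.

Conversely, let $\Pi$ be complete, and let $F_p$ be the set of its members that cross $p$. Fix a gap $p$ and a set $A$ of at most $2^{m-1}-1$ other gaps. The gaps in $A$ cut $[n]$ into at most $2^{m-1}$ intervals, which we number in order from 0. Let $I$ be the interval containing $p$ and $p+1$. Define $x$ as follows.

- The first $m-1$ entries of each row spell the number of its interval in binary, most significant digit first.
- The last column is 0 outside $I$. On $I$, it is 0 before row $p$ and at row $p+1$, and is 1 elsewhere.

This matrix is unsorted, so some $\pi\in\Pi$ rejects it. The first $m-1$ columns form a sorted matrix. By Lemma 2.1, $\pi$ crosses no gap of $A$, since otherwise it would accept in those columns. Thus $\pi$ permutes each interval.

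On $I$, the last column has the form $0\cdots0\,1\,0\,1\cdots1$. Its only smaller rearrangement is the sorted one. Hence $\pi([p])=[p-1]\cup\{p+1\}$, and $\pi$ lies in $F_p$ but in no $F_a$ with $a\in A$. So the sets $F_p$ are $(2^{m-1}-1)$-cover-free. ∎

**Proof of Corollary 4.1.** The case $n=2$ is trivial. For $n\ge3$, the first two claims follow from Theorem 4.2, from (1), and from $\kappa(n,m)\le n-1$, because $\binom{2^{m-1}+1}{2}\ge4^m/8$.

For the last claim, put $r=2^m-1$ and $M=\max\{2r+1,\lceil n^{1/3}\rceil\}$. Take a prime $Q$ with $M\le Q\le2M$. The polynomials of degree at most two over $\mathbb F_Q$ have $Q^3\ge n$ distinct graphs in $\mathbb F_Q^2$. Each graph has $Q>2r$ points, and two graphs share at most two points. They are therefore $r$-cover-free, and $\kappa(n,m)\le Q^2=O(4^m+n^{2/3})$. ∎

## 5 Symmetry Breaking with a Budget

### 5.1 The Standard Order

**Proof of Lemma 5.1.** Put $L=\lceil(n-1)/B\rceil$, so that $BL\le n+B$. Choose $1=e_0<e_1<\dots<e_B=n$ with $e_i-e_{i-1}\le L$. *Segment* $i$ is $\{e_{i-1},\dots,e_i\}$, so consecutive segments share an endpoint. Let $\rho_i$ be the rotation of this segment, and let $\Pi$ contain every $\rho_i$ and $\rho_i^{-1}$.

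Let $x$ be admitted. Let $K_j$ be the set of segments on which at least one of the first $j$ columns is nonconstant, with $K_0=\emptyset$. If $i\notin K_{j-1}$, then both $\rho_i$ and $\rho_i^{-1}$ are undecided when column $j$ begins. Suppose that column $j$ is nonconstant on this segment.

- If it begins with 1, then $\rho_i$ rejects at the entry just before the first 0.
- If it begins and ends with 0, then $\rho_i^{-1}$ rejects at the first 1.

Thus on each segment outside $K_{j-1}$, column $j$ is either constant, or begins with 0 and ends with 1.

The segments outside $K_{j-1}$ form at most $|K_{j-1}|+1$ runs of consecutive segments. Within a run, the segment after a nonconstant one begins with 1, so it is constantly 1, and so are all later ones. Each run therefore has at most one nonconstant segment. It follows that $|K_j|\le2|K_{j-1}|+1$, and so $|K_j|\le2^j-1$.

We now count the admitted matrices. There are at most $2^B$ choices of $K_k$, and at most $2^{2^j}$ choices of $K_{j-1}\subseteq K_j$. Since $\sum_{j\le k}2^j\le2B$, there are at most $2^{3B}$ sequences of these sets. Given $K_j$, column $j$ is determined by its first entry and by whether it changes at each of at most $(2^j-1)L$ gaps. This gives at most $2^{2^jL}$ choices. The total is at most $2^{3B+2BL}\le2^{2n+5B}$. ∎

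**Proof of Theorem 5.1.** In case (b), let $P_1,\dots,P_h$ be the initial unary predicates and let $R$ be the next predicate. Write $R[u,v]$ for $R(1,\dots,1,u,v)$, which is $R(u,v)$ if $R$ is binary. Call $R[u,1],\dots,R[u,n]$ *line* $u$. The atoms of $R$ begin with lines $1,2,\dots,n$.

*Upper bounds.* Choose $B=2^k$ with $t/4<B\le t/2$, so that $B\le n/2$. In case (a), apply Lemma 5.1 to the first $k$ columns. This gives
$$\phi_t\le2^{2n+5B-kn}\le2^{4.5n}B^{-n}\le(2^7/t)^n.$$

In case (b), the bound is trivial if $k=0$. Otherwise, fix the constants $1,\dots,k$ and apply Lemma 5.1 to the other $n-k$. This is allowed because $B+k+1\le2B\le n$.

Omit the atoms that mention only fixed constants. The order then begins with $P_1,\dots,P_h$ and lines $1,\dots,k$, each of which behaves as a column on the remaining constants. Using the first $k$ of these columns, and $k^2\le2B\le n$, we obtain
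$$\phi_t\le2^{2n+5B-k(n-k)}\le2^{5.5n}B^{-n}\le(2^8/t)^n.$$

*Lower bounds.* Let $|\Pi|\le t$, and discard the identity. Now put $k=\lceil\log(t+1)\rceil$, so that $2^k\le2t$ and $k+1\le n$. For $\pi\in\Pi$, let $g_\pi$ be the least constant it moves. Then $\pi$ crosses gap $g_\pi$.

Let $\lambda(v)$ be the number of $\pi\in\Pi$ with $g_\pi<v$, written with $k$ binary digits, most significant first. The function $\lambda$ is nondecreasing and changes at every gap $g_\pi$.

In case (a), if $m\ge k$, fix the first $k$ entries of row $v$ to $\lambda(v)$. By Lemma 2.1, every $\pi$ accepts within these columns, so $\phi(\Pi)\ge2^{-kn}\ge(2t)^{-n}$. If $m<k$, the zero matrix alone gives this bound.

In case (b), let $H=[k+1]$ and fix the following atoms.

1. All atoms of $P_1,\dots,P_h$ are 0.
2. $R(u,\dots,u)=1$ for every $u\ne1$.
3. Line 1 is 0 on $H$ and 1 elsewhere.
4. For $2\le j\le k+1$, line $j$ is 0 at position $j-1$ and 1 on the rest of $H$. At $v\notin H$, it is digit $j-1$ of $\lambda(v)$.

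Rules 2 and 4 agree where they overlap. We check that every $\pi\in\Pi$ accepts every completion. Write $g=g_\pi$.

If $g=1$, then $\pi$ accepts at $R(1,\dots,1)$. Otherwise $\pi$ maps line 1 to itself, and accepts there unless $\pi(H)=H$. So assume that $g\ge2$ and $\pi(H)=H$.

Each line $j$ with $2\le j\le\min\{g-1,k+1\}$ is mapped to itself. No position in $H$ of such a line decides $\pi$, because the only 0 among those positions is at a fixed constant. Outside $H$, these lines form the columns of a sorted matrix. By Lemma 2.1, $\pi$ does not reject in them.

If $g\notin H$, that matrix contains all digits of $\lambda$, and $\pi$ accepts because it crosses gap $g$. If $g\in H$ and $\pi$ is still undecided, then line $g$ is compared with line $\pi(g)$, where $g<\pi(g)\le k+1$. Positions before $g$ are fixed by $\pi$. Both lines are 1 before position $g-1$, and at that position their values are 0 and 1. So $\pi$ accepts.

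At most $(h+k+2)n$ atoms were fixed. Hence $\phi(\Pi)\ge(2^{h+3}t)^{-n}$. ∎

### 5.2 Arbitrary Orders

**Proof of Lemma 5.2.** Let $\tau$ record where each permutation is decided on $y$. We build a partial assignment, always assigning whole components of $\Gamma_\tau$ and never changing a value.

First *copy* $y$ on every component of size greater than $s$, and on every component containing $\tau_\pi$ or $\pi\tau_\pi$ for some $\pi$ with $\tau_\pi\neq\infty$. This assigns at most $W+2ts$ atoms.

Next scan the atoms in order. Call $\pi$ *live* at $a$ if, when the scan reaches $a$, every earlier atom $b$ moved by $\pi$ has been assigned the same value as $\pi b$. If $a$ is unassigned and is moved by a live permutation, *cut* its component at $a$: assign 0 to its atoms up to and including $a$, and 1 to its later atoms.

*Claim.* If $\pi$ is live at $a$ and moves $a$, then after this step both $a$ and $\pi a$ are assigned. Their values are either equal, or 0 and 1 respectively. The latter holds if a cut was made at $a$.

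If $\tau_\pi\ne\infty$, then $\tau_\pi$ and $\pi\tau_\pi$ received the values 0 and 1 in the copying stage. So $a\le\tau_\pi$, and the claim holds if $a=\tau_\pi$.

If $a<\tau_\pi$, then $a$ and $\pi a$ lie in one component $C$, which is assigned by the end of this step. If $C$ was copied, the two values are equal. Otherwise $C$ was cut at some $a_0\le a$. The permutation $\pi$ moves no atom of $C$ before $a_0$, since it was live there and the cut would have been made earlier. As $\pi$ moves $\pi a$, we have $\pi a\ge a_0$. There are two cases.

- If $a=a_0$, then $\pi a>a_0$, and the values are 0 and 1.
- If $a>a_0$, then $\pi$ does not move $a_0$, since by the first case it would not be live after $a_0$. So $\pi a>a_0$, and both values are 1.

This proves the claim.

By the claim, at least one permutation stops being live at each cut. There are therefore at most $t$ cuts, and each assigns at most $s$ atoms. The claim also shows that, in any completion, each $\pi$ either accepts or is never decided. So every completion of a partial assignment to at most $W+3ts$ atoms is admitted. ∎

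**Proof of Lemma 5.3.** Put $L=\lceil n/q\rceil$, so that $n/L\ge q/2$. Write $n=n_1+\dots+n_q$ with $1\le n_i\le L$. Choose $\ell_1,\dots,\ell_q\in\{0,1\}^m$ independently and uniformly, and form a matrix containing $n_i$ copies of the row $\ell_i$.

Fix one of the partial assignments. Let $w_u$ be the number of atoms it fixes in row $u$, and let $E_u$ be the set of strings that agree with it in that row. Define
$$X_i=\frac1n\sum_{u=1}^n2^{w_u}\,\mathbf 1[\ell_i\in E_u],\qquad Y=\prod_{i=1}^qX_i^{\,n_i/L}.$$
The $X_i$ are independent and have mean 1. The exponents are at most 1, so Jensen's inequality gives $\mathbb E\,Y\le1$.

Suppose that some row permutation extends the partial assignment, placing the copies of $\ell_i$ in the rows $U_i$. By the inequality of arithmetic and geometric means,
$$X_i\ge\frac1n\sum_{u\in U_i}2^{w_u}\ge\frac{n_i}{n}\,2^{\sum_{u\in U_i}w_u/n_i}.$$
A distribution on $q$ points has entropy at most $\log q$, so $\prod_i(n_i/n)^{n_i}\ge q^{-n}$. Therefore
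$$Y^L\ge2^{\sum_uw_u}\,q^{-n}\ge(4q)^nq^{-n}=4^n.$$
Hence $Y\ge4^{n/L}\ge2^q$. By Markov's inequality, this has probability at most $2^{-q}$. A union bound over the fewer than $2^q$ partial assignments completes the proof. ∎

**Proof of Theorem 5.2.** Let $|\Pi|\le t$. Put $\beta=\lceil\log(nm+1)\rceil\ge2$ and $q=4t\beta$. We must show that $\phi(\Pi)\ge(32q)^{-n}$. If $q>n$, this follows from $\phi(\Pi)\ge1/n!\ge n^{-n}$.

So assume that $q\le n$, and put $K=\log(4q)\le\beta+2$. Call a component *large* if it has more than $s=n/t$ atoms. Call $\tau$ *bad* if the large components of $\Gamma_\tau$ contain at least $Kn$ atoms in total.

For each bad $\tau$, choose an inclusion-minimal collection of large components containing at least $Kn$ atoms. It has at most $\lceil Kt\rceil\le(\beta+2)t$ members. List every partial assignment that is defined on exactly these components and is constant on each.

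There are at most $(nm+1)^t\le2^{\beta t}$ choices of $\tau$. The whole list therefore has at most $2^{(2\beta+2)t}<2^q$ entries, and each entry fixes at least $n\log(4q)$ atoms.

Take the matrix that Lemma 5.3 provides for this list, and let $y$ be its least row permutation under the given order. Then $\Pi$ admits $y$. Let $\tau$ record where each permutation is decided on $y$. Since $y$ is constant on the components of $\Gamma_\tau$ and extends no entry of the list, $\tau$ is not bad. Lemma 5.2 now gives
$$\phi(\Pi)\ge2^{-Kn-3n}=(32q)^{-n}.\qquad∎$$
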